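# Limits to Optimality Conditions in Discontinuous Adverse Selection Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martimort and Stole (2022) use a scalar adjoint function to characterize optimal screening with discontinuous surplus and type-dependent participation constraints. Their program omits monotonicity of the allocation. We ask what survives when it is imposed. We consider deterministic contracts, utility linear in type, finite product lines, convex outside options and a fixed positive \(C^1\) density. If the virtual value and the virtual cost are both non-decreasing, optimality can be verified by separate conditions on the low and the high products, linked by three numbers. For every other density, there is an outside option for which such conditions must share order \(1/\varepsilon\) bits to certify optimality within \(\varepsilon\). This order is tight, and it rules out any bounded, Hölder-stable link of finite dimension. For polynomial densities with rational coefficients, the same boundary separates polynomial time from (weak) NP-hardness.

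**Keywords.** Type-dependent participation constraints, ironing, non-convex costs, communication complexity, NP-hardness.

## 1. Introduction

Screening problems with type-dependent outside options are usually solved by exhibiting an adjoint function, which accumulates the shadow costs of participation. Jullien (2000) developed this method for smooth environments. Martimort and Stole (2022) showed that it requires only upper semi-continuity of the surplus. Their theorem concerns the relaxed program, in which the allocation need not be monotone. In a footnote they mention two ways to restore monotonicity, an additional state variable and ironing, and they leave the non-smooth case open.

This paper shows how far such an extension can go. An adjoint is useful because it lets us check the parts of a problem separately, with only a few numbers passing between them. We prove that, with monotonicity, a few numbers do not suffice in general. For a seller with a finite product line, we identify exactly the type distributions for which they do.

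Call a distribution *regular* if its virtual value and its virtual cost are both non-decreasing. Under regularity, three numbers link the two parts of the product line. For *every* irregular distribution with a positive \(C^1\) density, we construct an outside option for which verification to accuracy \(\varepsilon\) takes order \(1/\varepsilon\) bits. Up to a constant factor, that is enough to transmit the relevant cost schedule itself. For irregular rational polynomial densities, computing the optimal profit is also NP-hard. A monotone hazard rate does not prevent either conclusion.

The difficulty requires three features together. Without monotonicity, the theorem of Martimort and Stole applies. With a constant outside option, Myerson's (1981) ironing applies in our model whatever the costs. With lotteries, the program is concave.

Existing extensions of ironing do not address this combination. Toikka (2011) treats concave objectives. Tokarski (2026) and Augias (2026) weaken concavity, taking the virtual surplus as given. Dworczak and Muir (2024) and Augias and Uhe (2025) handle type-dependent outside options when the objective is linear. Bunches that form chords of the reservation utility appear in that work and are also central here.

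Our measure of verification comes from the theory of message spaces (Mount and Reiter, 1974; Nisan and Segal, 2006). The closest antecedent is Calsamiglia (1977), who showed that increasing returns can make finite-dimensional messages insufficient in production economies. In screening, as the regular case shows, non-convex costs alone do not have this effect. Hardness results for pricing, such as Daskalakis, Deckelbaum and Tzamos (2012) and Chen et al. (2014), encode the difficulty in the distribution of values. Our distribution is one-dimensional, smooth and fixed in advance.

The lower bounds are our main contribution. The positive results, which show that they are sharp, adapt the demand-profile method (Goldman, Leland and Sibley, 1984; Nöldeke and Samuelson, 2007) and the use of quantiles (Bulow and Roberts, 1989).

Section 2 states the theorems. Section 3 applies the constructions to the control problem of Martimort and Stole and to their model of digital goods. Proofs are in the Appendices.

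## 2. The Theorems

The agent's type \(\theta\in[0,1]\) has distribution \(F\), with a positive \(C^1\) density \(f\). His utility is \(\theta q-t\). A *product line* is a finite set of quantities \(q\) with costs \(C(q)\). Any type-independent term in utility can be absorbed into \(C\). The reservation utility \(\hat U\) is convex and continuous, as it is when the agent can buy from a rival's tariff. Contracts are deterministic, and all types participate.

An *allocation* is a non-decreasing map \(q(\cdot)\) into the product line. The least rent, in excess of \(\hat U\), that implements it is
\[
w_q(\theta)=\max_{t\in[0,1]}\int_t^\theta (q-\hat U').
\]
The principal maximizes
\[
\Pi(q)=\int_0^1\big(\theta q-C(q)-\hat U-w_q\big)f\,d\theta. \tag{2.1}
\]
Let \(V\) be the maximum. We normalize quantities, costs and the slopes of \(\hat U\) to lie in \([0,1]\), and set \(\hat U(0)=0\). The distribution is *regular* if
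\[
\psi(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)}
\qquad\text{and}\qquad
\chi(\theta)=\theta+\frac{F(\theta)}{f(\theta)}
\]
are both non-decreasing.

**Optimality Conditions.** Consider a family of problems whose data come in two parts, \((A,B)\), and a candidate solution feasible in all of them. The candidate's *regret* is the optimal value minus its payoff.

**Definition 1.** An *\(\varepsilon\)-test* consists of a finite set of messages and, for each message, a condition on \(A\) and a condition on \(B\), such that:

- (Necessity) If the candidate is optimal, both conditions hold for some message.
- (Sufficiency) If both conditions hold for some message, the regret is at most \(\varepsilon\).

The *size* of the test is the base-two logarithm of the number of messages.

The conditions may be arbitrarily complicated and may involve any number of multipliers of their own. Only what they share is counted.

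**Definition 2.** A *stable adjoint of dimension \(d\)* is a family of such conditions, indexed by a bounded subset of \(\mathbb R^d\), that satisfies Necessity and the following property for some \(K,\alpha>0\). If \(A\) meets its condition at \(m\) and \(B\) meets its condition at \(m'\), the regret is at most \(K|m-m'|^\alpha\).

Taking \(m=m'\) shows that these conditions are necessary and sufficient for optimality. A stable adjoint yields \(\varepsilon\)-tests of size \(O(\log(1/\varepsilon))\): use as messages the cubes of a grid of diameter \((\varepsilon/K)^{1/\alpha}\), and accept a part if its condition holds somewhere in the cube. Section 3.1 shows that the conditions of Martimort and Stole form a stable adjoint of dimension one.

**Main Results.** Fix \(F\), \(\hat U\), a cut \(q_c\in(0,1)\), and a non-decreasing step function \(q^*\) that avoids the value \(q_c\). Part \(A\) lists the products below the cut, with their costs, and part \(B\) lists those above it. The parts are arbitrary, except that they contain the quantities used by the candidate \(q^*\).

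**Theorem 1.**

(i) *If \(F\) is regular, then for all \(\hat U,q_c,q^*\) there is a stable adjoint of dimension three.*

(ii) *If \(F\) is not regular, there are \(\hat U\), \(q_c\), a four-product candidate \(q^*\) and \(c_0>0\) such that, for all small \(\varepsilon\), every \(\varepsilon\)-test has size at least \(c_0/\varepsilon\). In particular, there is no stable adjoint of any finite dimension.*

(iii) *For all \(F,\hat U,q_c,q^*\), there are \(\varepsilon\)-tests of size \(O(1/\varepsilon)\).*

One might still hope for usable conditions that inspect the whole cost schedule at once. The next result addresses this possibility. Its input consists of a product line and a piecewise quadratic \(\hat U\), both with rational data, and an integer \(k\) written in unary.

**Theorem 2.** *Fix a positive density \(f\) that is a polynomial with rational coefficients.*

(i) *If \(F\) is regular, \(V\) can be computed to within \(2^{-k}\) in polynomial time.*

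(ii) *If \(F\) is not regular, this task is NP-hard, even when \(\hat U\) has three pieces. It is also NP-hard to distinguish instances in which a given three-product allocation has regret above \(2^{-k}\) from those in which it is optimal.*

In case (ii), optimal contracts therefore have no certificates of polynomial length that can be checked in polynomial time, unless NP = coNP. The reduction uses exponentially small profit differences, so the hardness is of the weak kind. By contrast, Theorem 1(ii) uses \(O(n)\) products and profit differences of order \(1/n\).

**Heuristic Approach.** Suppose that \(\hat U\) is quadratic on a small interval where \(\psi\) decreases. For suitably concave costs, the principal is almost indifferent among all utility profiles that are polygons inscribed in the graph of \(\hat U\). Each side of such a polygon is a bunch, and its slope is the product sold.

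Once one end of a side is fixed, the product determines the other end. Two consecutive sides with fixed outer ends must therefore use matching products, and a mismatch causes a first-order loss. To show that no improvement exists, one must show that no low product matches any high product. With many sides, finding a polygon that ends at the right place is a subset-sum problem.

## 3. Applications

### 3.1 The Control Problem with Monotone Allocations

Martimort and Stole study the program
\[
(\mathcal P):\quad \max\int_0^1\big(s(\theta,\dot u)-uf\big)\,d\theta
\quad\text{over absolutely continuous }u\ge0.
\]
The surplus \(s\) is jointly measurable, bounded above and upper semi-continuous in \(\dot u\). The value \(-\infty\) encodes infeasible quantities. By their Theorem 1, an admissible \(u\) is optimal if and only if there is a probability measure \(\mu\), supported on \(\{u=0\}\), such that
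\[
\dot u(\theta)\in\arg\max_v\ s(\theta,v)+\big(F(\theta)-\gamma(\theta)\big)v
\quad\text{a.e., where }\gamma(\theta)=\mu([0,\theta)). \tag{3.1}
\]

Take uniform types and \(\hat U=\theta^2/2\), so that \(q=\theta+\dot u\). Let \(s=-\infty\) unless \(q\in[0,1]\). We now split the data by *types*: \(A\) and \(B\) are the restrictions of \(s\) to \(\theta\le1/2\) and \(\theta>1/2\). The candidate sells \(1/4\) to the first group and \(3/4\) to the second, with \(u(0)=0\). We consider all \(s\) that give it a finite payoff.

**Proposition 1.** *For this family, \((\mathcal P)\) has a stable adjoint of dimension one. If \(q\) is required to be non-decreasing, every \(\varepsilon\)-test has size \(\Omega(1/\varepsilon)\).*

Thus adding finitely many co-states cannot produce stable necessary and sufficient conditions for the monotone problem at this level of generality.

### 3.2 Nonlinear Pricing of Digital Goods

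In the digital-goods model of Martimort and Stole, after reversing the order of types, the consumer values \(q\) units at \((S+\theta)q-q^2/2\). Marginal cost is zero, and capacity comes in blocks. We allow finitely many blocks, so that cost is a non-decreasing, left-continuous step function on a bounded interval. We also replace their competitive fringe by a rival tariff, represented by a convex \(\hat U\).

**Proposition 2.** *Let \(F\) be irregular and \(S\) a sufficiently large integer, depending only on \(F\). Then Theorem 1(ii) holds in this model, the parts being the capacity levels on each side of the cut with their total costs. If \(f\) is a rational polynomial, Theorem 2(ii) holds as well.*

The uniform distribution used by Martimort and Stole is regular. Consider instead
\[
f(\theta)=\tfrac9{10}(1+\theta^8).
\]
This density is increasing, so its hazard rate is increasing and no ironing is needed under a constant outside option. However, \(\chi'(1)=-2/9\), so both lower bounds apply.

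## Bibliography

Augias, V. (2026), "Ironing without concavity," arXiv:2612.15823.

Augias, V. and L. Uhe (2025), "The economics of convex function intervals," arXiv:2510.20907.

Bulow, J. and J. Roberts (1989), "The simple economics of optimal auctions," *Journal of Political Economy*, 97.

Calsamiglia, X. (1977), "Decentralized resource allocation and increasing returns," *Journal of Economic Theory*, 14.

Chen, X., I. Diakonikolas, D. Paparas, X. Sun and M. Yannakakis (2014), "The complexity of optimal multidimensional pricing," *SODA*.

Daskalakis, C., A. Deckelbaum and C. Tzamos (2012), "Optimal pricing is hard," *WINE*.

Dworczak, P. and E. Muir (2024), "A mechanism-design approach to property rights," working paper.

Goldman, M., H. Leland and D. Sibley (1984), "Optimal nonuniform prices," *Review of Economic Studies*, 51.

Grötschel, M., L. Lovász and A. Schrijver (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer.

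Jullien, B. (2000), "Participation constraints in adverse selection models," *Journal of Economic Theory*, 93.

Karp, R. (1972), "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum.

Kolmogorov, A. and V. Tikhomirov (1959), "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, 14.

Kushilevitz, E. and N. Nisan (1997), *Communication Complexity*, Cambridge University Press.

Martimort, D. and L. Stole (2022), "Participation constraints in discontinuous adverse selection models," *Theoretical Economics*, 17, 1145–1181.

Mount, K. and S. Reiter (1974), "The informational size of message spaces," *Journal of Economic Theory*, 8.

Myerson, R. (1981), "Optimal auction design," *Mathematics of Operations Research*, 6.

Nisan, N. and I. Segal (2006), "The communication requirements of efficient allocations and supporting prices," *Journal of Economic Theory*, 129.

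Nöldeke, G. and L. Samuelson (2007), "Optimal bunching without optimal control," *Journal of Economic Theory*, 134.

Toikka, J. (2011), "Ironing without control," *Journal of Economic Theory*, 146.

Tokarski, F. (2026), "Ironing without concavification," arXiv:2402.11881.

## Appendix A: Inscribed Polygons

We first prove the lower bounds for an auxiliary problem. Appendix B embeds a small perturbation of it in every irregular distribution.

Let \(\mathcal Y\) be the set of non-decreasing step functions \(y:[0,1]\to(0,1)\), and let \(\|\cdot\|\) be the \(L^1\) norm. Define
\[
u_y(x)=\max_{z\in[0,1]}\int_z^x(y(t)-t)\,dt,
\qquad
J(y)=\int_0^1\big((y-x)^2-u_y\big)\,dx.
\]
Then \(u_y'=y-x\), \(\min u_y=0\), and \(\sup|u_y-u_{\tilde y}|\le\|y-\tilde y\|\).

Let \(y\) take values \(y_1<\dots<y_m\), with nodes \(0=x_0<\dots<x_m=1\). Set \(y_0=0\) and \(y_{m+1}=1\). Call \(y\) *inscribed* if \(2y_i=x_{i-1}+x_i\) for \(i=1,\dots,m\).

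**Lemma A.1.** *We have*
\[
J(y)=-\sum_{i=0}^m(y_{i+1}-y_i)\,u_y(x_i). \tag{A1}
\]
*If \(y\) is inscribed, then \(u_y\) vanishes at all nodes and \(J(y)=0\).*

*Proof.* Write \(u=u_y\). Between nodes \(u''=-1\), so \((uu')'=(u')^2-u\). Integrating over each piece and summing gives (A1). Moreover,
\[
u(x_i)-u(x_{i-1})=\tfrac12(x_i-x_{i-1})(2y_i-x_{i-1}-x_i). \tag{A2}
\]
If \(y\) is inscribed, \(u\) has the same value at all nodes. It is concave between them, so this value is its minimum, zero. ∎

A *\(\delta\)-perturbation* is a pair \((E,\rho)\), where \(E:\mathcal Y\to\mathbb R\) is \(\delta\)-Lipschitz and \(\rho:[0,1]\to[\frac12,\frac32]\) is continuous. Given a finite \(Y\subset(0,1)\) and surcharges \(\varphi:Y\to[-1,1]\), define for \(Y\)-valued \(y\in\mathcal Y\)
\[
G(y)=J(y)+E(y)-\int_0^1\varphi(y)\rho\,dx. \tag{A3}
\]

**Two Sides.** For \(\xi\in[\frac12,\frac35]\), let \(y^\xi\) equal \(\xi/2\) below \(\xi\) and \((1+\xi)/2\) above it. This function is inscribed. We call its values the *low* and *high products of index \(\xi\)*.

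**Lemma A.2.** *Let \(y\in\mathcal Y\) take values in \([\frac14,\frac3{10}]\cup[\frac34,\frac45]\). Put \(j=-J(y)\), and let \(\xi\) be the measure of \(\{y\le\frac3{10}\}\). Let \(\xi^-\) index the low product used just to the left of \(\xi/2\), and let \(\xi^+\) index the high product used just to the right of \((1+\xi)/2\). If no low (or no high) product is used, set that index to \(\frac12\). Then*
\[
|\xi^--\xi^+|\le600j,\qquad \|y-y^{\xi^-}\|\le620j.
\]

*Proof.* By (A1), \(u(0),u(\xi),u(1)\in[0,5j]\). Integrating \(u'=y-x\) from \(0\), \(\xi\) or \(1\) gives
\[
u(x)\ge
\begin{cases}
x(\frac14-\frac x2)\ge x/20, & x<\xi,\ x\le\frac25,\\
(\xi-x)/10, & x<\xi,\ x\ge\frac25,\\
(x-\xi)/20, & x>\xi,\ x\le\frac7{10},\\
(1-x)(\frac{1+x}2-\frac45)\ge(1-x)/20, & x>\xi,\ x\ge\frac7{10}.
\end{cases}
\]
Hence \(20u(x)\ge\operatorname{dist}(x,\{0,\xi,1\})\).

Let \(\bar y\) equal \(\xi^-/2\) below \(\xi\) and \((1+\xi^+)/2\) above it. A jump of \(y\) at \(x\) contributes its size times \(\operatorname{dist}(x,\{0,\xi,1\})\) to \(\|y-\bar y\|\). So (A1) gives \(\|y-\bar y\|\le20j\). Integrating \(\bar y-x\) on each side of \(\xi\) then yields
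\[
\xi\,|\xi^--\xi|\le50j,\qquad (1-\xi)\,|\xi^+-\xi|\le50j.
\]
If \(\xi\in[\frac14,\frac34]\), both distances \(|\xi^\pm-\xi|\) are at most \(200j\). Otherwise one left-hand side exceeds \(\frac1{10}\), so both distances are at most \(\frac35\le300j\). This proves the first inequality. The second follows from
\[
\|\bar y-y^{\xi^-}\|\le|\xi-\xi^-|+\tfrac12|\xi^--\xi^+|\le600j. \qquad∎
\]

Let \(X=\{\frac12+\frac i{10n}:i=1,\dots,n\}\), and let \(Y_n\) contain the low and high products with indices in \(X\cup\{\frac12\}\). For \(I,I'\subseteq X\), call a \(Y_n\)-valued \(y\in\mathcal Y\) *\((I,I')\)-compatible* if:

- the low products it uses at \(x<\frac12\) have indices in \(I\cup\{\frac12\}\);
- the high products it uses at \(x>\frac12\) have indices in \(I'\cup\{\frac12\}\).

**Lemma A.3.** *Let \(\delta=10^{-5}\). For every \(\delta\)-perturbation and every \(n\), there is a 1-Lipschitz \(\varphi:Y_n\to[-1,1]\) such that:*

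(a) *\(G(y^\xi)\ge G(y^{1/2})+\delta/(40n)\) for all \(\xi\in X\);*

(b) *if \(I\cap I'=\emptyset\), then \(G(y)\le G(y^{1/2})\) for every \((I,I')\)-compatible \(y\).*

*Proof.* Let \(G_0=E(y^{1/2})\), \(e(\xi)=E(y^\xi)-G_0\) and \(R(\xi)=\int_0^\xi\rho\in[\frac14,1]\). Set
\[
\varphi(\xi/2)=e(\xi)/R(\xi)\ \text{ for }\xi\in X,\qquad \varphi(1/4)=\delta/(10n),
\]
and \(\varphi=0\) on high products. Then \(G(y^\xi)=G_0\) for \(\xi\in X\), while
\[
\delta/(40n)\le G_0-G(y^{1/2})\le\delta/(10n).
\]
This proves (a).

The function \(e\) is \(2\delta\)-Lipschitz and \(|e|\le\delta/5\). Hence \(e/R\) is \(13\delta\)-Lipschitz in \(\xi\), \(|\varphi|\le\delta\), and \(\varphi\) is \(30\delta\)-Lipschitz on \(Y_n\). So \(G-J\) is \(46\delta\)-Lipschitz, and Lemma A.2 gives
\[
G(y)\le G(y^{\xi^-})-j+46\delta\cdot620j\le G(y^{\xi^-})-j/2.
\]
If \(\xi^-=\frac12\), (b) follows. Otherwise compatibility gives \(\xi^-\in I\) and \(\xi^+\in I'\cup\{\frac12\}\). These indices differ, so \(j\ge1/(6000n)\). Thus \(G(y)\le G_0-1/(12000n)<G(y^{1/2})\). ∎

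The next lemma is the standard fooling-set argument for disjointness (Kushilevitz and Nisan, 1997).

**Lemma A.4.** *Suppose a family contains problems \((A_I,B_{I'})\) for all \(I,I'\subseteq X\). Suppose the regret is zero if \(I\cap I'=\emptyset\) and exceeds \(\varepsilon\) otherwise. Then every \(\varepsilon\)-test has size at least \(n\).*

*Proof.* Each pair \((A_I,B_{X\setminus I})\) passes with some message. If distinct sets \(I_1,I_2\) shared a message, both \((A_{I_1},B_{X\setminus I_2})\) and \((A_{I_2},B_{X\setminus I_1})\) would pass. One of these has intersecting index sets, contradicting Sufficiency. ∎

**Many Sides.** Subset Sum asks whether some subset of positive integers \(a_1,\dots,a_n\) adds up to a positive integer \(T\). It is NP-complete (Karp, 1972), and we may take \(n\ge2\). Put
\[
W=T+\sum_i a_i,\qquad Z_i=10^iW,\qquad e_i=(-1)^{n-i},\qquad N=T+\sum_i e_iZ_i.
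\]
Call \(\{Z_i,\,Z_i+e_ia_i\}\) *group \(i\)*. The number \(N\) lies strictly between groups \(n-1\) and \(n\), and all group members are below \(2N\). Let \(Y\) consist of the numbers \(z/(2N)\), where \(z\) is a group member or \(z=N\). Let \(y^*\equiv\frac12\), which is inscribed, and let \(\tau=1/(256N^5)\).

**Lemma A.5.**

(a) *If the instance is solvable, some inscribed \(Y\)-valued function avoids the value \(\frac12\).*

(b) *Otherwise, \(J(y)\le-\tau\operatorname{meas}\{y\ne\frac12\}\) for every \(Y\)-valued \(y\in\mathcal Y\).*

*Proof.* After multiplying nodes by \(N\), inscribed \(Y\)-valued functions correspond to sequences \(0=X_0<\dots<X_m=N\) in which each \(z_i=X_{i-1}+X_i\) belongs to \(2NY\). The \(z_i\) increase strictly, and
\[
N=z_m-z_{m-1}+\dots\pm z_1. \tag{A4}
\]

(a) Take \(z_i=Z_i+e_ia_i\) if \(a_i\) is in the solution, and \(z_i=Z_i\) otherwise. Since \(z_{i+1}>2z_i\), the recursion \(X_i=z_i-X_{i-1}\) is increasing. It ends at \(\sum e_iz_i=N\).

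(b) We first show that \(y^*\) is the only inscribed \(Y\)-valued function. Suppose there is one with \(m\ge2\). Let \(g\) be the sign with which the term \(N\) appears on the right of (A4), or zero if it is absent. Let \(g_i\) be the sum of the signs of the members of group \(i\). If both members appear they are consecutive, so \(g_i\in\{-1,0,1\}\).

Equation (A4) gives
\[
\Big|\sum_i\big((1-g)e_i-g_i\big)Z_i\Big|\le2W.
\]
The sum is a multiple of \(10W\), so it vanishes. Its coefficients are at most 3 in absolute value, so \(g_i=(1-g)e_i\) for every \(i\). This excludes \(g=-1\). It also excludes \(g=1\), because \(z_1<N\) and \(z_2>2z_1\) imply that the group of \(z_1\) appears exactly once. Hence \(g=0\), and each group appears once, with sign \(e_i\). Then (A4) exhibits a subset with sum \(T\), a contradiction.

Now take any \(Y\)-valued \(y\) and put \(j=-J(y)\). We may assume \(j<\tau\). By (A1), \(u(x_i)\le2Nj\) at every node. By (A2), \(x_i\) is within \(2\sqrt{Nj}\) of either \(x_{i-1}\) or \(2y_i-x_{i-1}\). Starting from \(\bar x_0=0\), set \(\bar x_i=\bar x_{i-1}\) or \(\bar x_i=2y_i-\bar x_{i-1}\) accordingly.

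Each \(\bar x_i\) is a multiple of \(1/N\). Since \(m<2N\),
\[
|\bar x_i-x_i|\le4N\sqrt{Nj}<1/(4N).
\]
So the \(\bar x_i\) are non-decreasing and \(\bar x_m=1\). Deleting repetitions gives an inscribed function, which must be \(y^*\). Therefore some \(i\) has \(y_i=\frac12\), \(x_{i-1}<1/(4N)\) and \(x_i>1-1/(4N)\).

On \([0,x_{i-1}]\) we have \(u'\ge1/(4N)\), so \(x_{i-1}\le4Nu(x_{i-1})\le8N^2j\). Symmetrically, \(1-x_i\le8N^2j\). Thus \(\operatorname{meas}\{y\ne\frac12\}\le16N^2j\le j/\tau\). ∎

## Appendix B: Proofs of the Theorems

**Preliminaries.** In the lower bounds we may normalize at the end. Adding a constant to \(C\) or \(\hat U\) leaves regrets unchanged. So does adding a constant to all quantities and to \(\hat U'\). Multiplying \((q,C,\hat U)\) by a positive constant multiplies regrets by that constant.

We may also reflect the problem. Replace \(\theta\) by \(1-\theta\) in \(f\) and \(\hat U\), and replace each product \((q,C)\) by \((-q,C-q)\). This preserves profits and exchanges the two regularity conditions. If \(F\) is irregular, we may therefore assume that \(\psi\) is not non-decreasing.

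**The Embedding.** For a constant \(c\), let
\[
\Gamma(\theta)=F(\theta)+(\theta-c)f(\theta)=1+f(\theta)\big(\psi(\theta)-c\big).
\]
Choose \(\theta_1<\theta_2\) with \(\psi(\theta_1)=\max_{[0,\theta_2]}\psi>\psi(\theta_2)\). For \(c\) slightly above \(\psi(\theta_1)\), we have \(c<\theta_1\), \(\Gamma<1\) on \([0,\theta_2]\), and \(\Gamma(\theta_1)>\Gamma(\theta_2)\). Hence some \(a\in(\theta_1,\theta_2)\) has \(\Gamma'(a)<0\). Put
\[
\gamma=\Gamma(a)\in(F(a),1),\qquad \beta=-\Gamma'(a)/f(a)>0.
\]
Choose \(\eta>0\) such that \(\Gamma_+=\Gamma+\eta f\) is below 1 on \([0,a]\). We can take \(a,c,\eta\) rational.

For small \(h>0\) and an integer \(M\ge1\), let \(b=a+h\) and
\[
\hat U'(\theta)=
\begin{cases}
-M,&\theta<a,\\
(\theta-a)/h,&a\le\theta\le b,\\
1+M,&\theta>b.
\end{cases}
\]
Given a finite non-empty \(Y\subset(0,1)\) and \(\varphi:Y\to[-1,1]\), the product line is \(\{-M\}\cup Y\cup\{1+M\}\), with costs
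\[
C(-M)=-Ma,\qquad C(y)=cy+h\beta\big(\varphi(y)-y^2\big),\qquad C(1+M)=c+M(c-\eta). \tag{B1}
\]
For a \(Y\)-valued \(y\in\mathcal Y\), let \(q_y\) equal \(-M\) below \(a\), \(y((\theta-a)/h)\) on \([a,b]\), and \(1+M\) above \(b\). Define \(G\) by (A3), with
\[
\rho(x)=\frac{f(a+hx)}{f(a)},\qquad
\sigma(x)=\frac{\Gamma'(a+hx)}{\Gamma'(a)},\qquad
E(y)=\int_0^1\big((\rho-1)y^2+(\sigma-1)u_y\big)\,dx.
\]
For \(\delta\le1\), the pair \((E,\rho)\) is a \(\delta\)-perturbation whenever \(2\sup|\rho-1|+\sup|\sigma-1|\le\delta\). This holds for small \(h\). If \(f\) is a polynomial, it holds once \(h\) is below a fixed multiple of \(\delta\).

**Lemma B.1.** *There are \(M\) and \(h_1>0\), depending only on \(F\), with the following property. For each \(h\le h_1\) there is \(\Pi_0\), independent of \(Y\) and \(\varphi\), such that, with \(\omega=\beta f(a)h^2\):*

(a) *every allocation \(q\) satisfies \(\Pi(q)\le\Pi_0+\omega G(y)\) for some \(Y\)-valued \(y\in\mathcal Y\);*

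(b) *\(\Pi(q_y)=\Pi_0+\omega G(y)\) if \(y\) is inscribed.*

*Proof. Step 1: the profit of \(q_y\).* The rent \(\tilde w\) of \(q_y\) is constant on each side of \([a,b]\), and \(\tilde w(a+hx)=hu_y(x)\). Integration by parts gives
\[
\int_a^b(\theta-c)f\tilde w'-\int_0^1\tilde wf
=-\gamma\tilde w(a)-(1-\Gamma(b))\tilde w(b)-\int_a^b\Gamma'\tilde w.
\]
The last term, with its sign, equals \(\omega\int\sigma u_y\). The only other part of \(\Pi(q_y)\) that depends on \(y\) is \(\omega\int(y^2-\varphi(y))\rho\). Since \(y=x+u_y'\), we also have \(\int(y^2+u_y)=J(y)+2u_y(1)+\frac13\). Therefore, for a constant \(\Pi_0\),
\[
\Pi(q_y)=\Pi_0+\omega G(y)-\gamma\tilde w(a)-\Big(1-\Gamma(b)-\frac{2\omega}h\Big)\tilde w(b). \tag{B2}
\]
If \(y\) is inscribed, \(\tilde w(a)=\tilde w(b)=0\). This proves (b).

*Step 2: an arbitrary allocation.* Let \(q\) have rent \(w\). Let \(\ell\le r\) be such that \(q=-M\) below \(\ell\), \(q\in Y\) between \(\ell\) and \(r\), and \(q=1+M\) above \(r\). Put \(D=|\ell-a|+|r-b|\). Define \(y(x)\) by truncating \(q(a+hx)\) to \([\min Y,\max Y]\). Then \(q\) and \(q_y\) differ on a set of measure at most \(D\).

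Let \(z\) be the truncation of \(q\) to \([0,1]\), and set \(C(0)=0\) and \(C(1)=c\). Almost everywhere,
\[
q=z-M\mathbf 1_{\theta<\ell}+M\mathbf 1_{\theta>r},\qquad
C(q)=C(z)-Ma\mathbf 1_{\theta<\ell}+M(c-\eta)\mathbf 1_{\theta>r}.
\]
The same decomposition applies to \(q_y\), with \((a,b)\) in place of \((\ell,r)\). Let \(\Gamma_-=F+(\theta-a)f\) and \(d=\tilde w(a)-w(0)\). Using \(\int wf=w(0)+\int(1-F)w'\), we obtain
\[
\Pi(q)-\Pi(q_y)\le M\int_\ell^a(\Gamma_--1)+M\int_r^b(\Gamma_+-1)+d+K_0D. \tag{B3}
\]
The integrals are oriented. The constant \(K_0=1+2(1+|c|+2\beta)\max f\) bounds the contribution of the truncated parts and does not depend on \(M\).

The decomposition also gives \(w\le\tilde w-d+Mg+D\), where
\[
g(\theta)=\min(\theta,a)-\min(\theta,\ell)+(\theta-r)^+-(\theta-b)^+.
\]
The function \(\tilde w\) is 1-Lipschitz and vanishes somewhere in \([a,b]\). So some point of \([\ell,r]\) has \(\tilde w\le D\), and at that point \(g\le a-\ell\). The constraint \(w\ge0\), applied at \(0\), at this point and at \(1\), yields
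\[
d\le\tilde w(a),\qquad d\le M(a-\ell)+2D,\qquad d\le\tilde w(b)+M(a-\ell)+M(b-r)+D.
\]
Average these bounds with weights \(p\), \(p'-p\) and \(1-p'\), where \(0\le p\le p'\le1\). Then (B3) becomes
\[
\Pi(q)-\Pi(q_y)\le M\int_\ell^a(\Gamma_--p)+M\int_r^b(\Gamma_+-p')+p\tilde w(a)+(1-p')\tilde w(b)+(K_0+2)D. \tag{B4}
\]

*Step 3: the weights.* Since \(c<a\) and \(\gamma<\Gamma_+(a)<1\), we can choose \(\kappa,h_0>0\) such that \(a+2h_0<1\), \(\kappa\le F(a)\), \(F(a)+\kappa\le\gamma\), and
\[
\begin{aligned}
\Gamma_+&\le1-\kappa &&\text{on }[0,a+2h_0],\\
\Gamma_+&\ge\gamma+2\kappa &&\text{on }[a,a+2h_0],\\
\Gamma_+&\ge F(a)+2\kappa &&\text{on }[a,1].
\end{aligned}
\]
Note also that \(\Gamma_-\le F(a)\) below \(a\) and \(\Gamma_-\ge F(a)\) above \(a\). For \(h\le h_0\), take
\[
p=\begin{cases}F(a)+\kappa,&\ell\le a,\\0,&\ell>a,\end{cases}
\qquad
p'=\begin{cases}1,&r\le b,\\ \gamma+\kappa,&b<r\le b+h_0,\\ F(a)+\kappa,&r>b+h_0.\end{cases}
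\]
In every case \(p\le p'\le1\) and \(p\le\gamma\), and the two integrals in (B4) add up to at most \(-\kappa D\). Moreover,
\[
(1-p')\tilde w(b)\le(1-\gamma-\kappa)\tilde w(b)+D,
\]
because \(\tilde w(b)\le h\le D\) when \(r>b+h_0\). Taking \(M\ge(K_0+3)/\kappa\) gives
\[
\Pi(q)\le\Pi(q_y)+\gamma\tilde w(a)+(1-\gamma-\kappa)\tilde w(b).
\]
For small \(h\), \(\Gamma(b)+2\omega/h\le\gamma+\kappa\). Part (a) now follows from (B2). ∎

**Proof of Theorem 1(ii).** Fix \(h\le h_1\) such that \((E,\rho)\) is a \(\delta\)-perturbation with \(\delta=10^{-5}\). Take the cut \(\frac12\) and the candidate \(q_{y^{1/2}}\), which uses four products. These choices, and \(\hat U\), do not depend on \(n\).

For each \(n\), take \(\varphi\) from Lemma A.3 and costs from (B1). Let \(A_I\) contain \(-M\) and the low products indexed by \(I\cup\{\frac12\}\). Let \(B_{I'}\) contain \(1+M\) and the high products indexed by \(I'\cup\{\frac12\}\). By Lemmas A.3 and B.1, the regret is zero if \(I\cap I'=\emptyset\), and at least \(\omega\delta/(40n)\) otherwise.

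Quantities and costs are bounded independently of \(n\), so normalization multiplies this gap by a fixed constant. Lemma A.4, with \(n\) proportional to \(1/\varepsilon\), completes the proof. ∎

**Proof of Theorem 2(ii).** Take \(Y\), \(y^*\) and \(\tau\) as in Lemma A.5. Set \(\varphi(\frac12)=\tau/2\) and \(\varphi=0\) elsewhere. Let \(h\le h_1\) be a small fixed rational multiple of \(\tau\), so that \((E,\rho)\) is a \(\tau/8\)-perturbation. Then
\[
G(y)-G(y^*)=J(y)+E(y)-E(y^*)+\frac\tau2\int_{\{y\ne1/2\}}\rho.
\]
If the Subset Sum instance is unsolvable, this is at most
\[
\Big(-\tau+\frac\tau8+\frac{3\tau}4\Big)\operatorname{meas}\{y\ne\tfrac12\}\le0.
\]
If it is solvable, the function in Lemma A.5(a) makes it at least \(-\tau/8+\tau/4=\tau/8\).

By Lemma B.1, the three-product allocation \(q_{y^*}\) is optimal in the first case and has regret at least \(\omega\tau/8\) in the second. After normalization, this gap is a fixed multiple of \(N^{-15}\), so polynomially many bits of precision detect it. All the data, and \(\Pi(q_{y^*})\), are rational and computable in polynomial time. Both assertions follow. ∎

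**Upper Bounds.** We return to normalized problems. Let \(L=1+1/\min f\), and define on \([0,1]\)
\[
C^L(z)=\min_q\{C(q)+L|z-q|\},
\]
where \(q\) ranges over the product line.

**Lemma B.2.** *The value \(V\) depends on the product line only through \(C^L\), and is 1-Lipschitz in \(C^L\) for the supremum norm. Adding products of cost \(1+L\) does not change \(V\).*

*Proof.* Consider (2.1) with cost \(C^L\), over all non-decreasing maps into \([0,1]\). Its supremum is at least \(V\), since \(C^L\le C\) on the product line.

Conversely, let \(\pi(z)\) be the least minimizer in the definition of \(C^L(z)\). It is non-decreasing, because \(|z-q|\) has decreasing differences. Replacing \(q\) by \(\pi\circ q\) lowers revenue by at most \(L\int|q-\pi(q)|f\). It lowers cost, from \(C^L(q)\) to \(C(\pi(q))\), by exactly that amount in expectation. So the supremum equals \(V\), which proves the first claim. The second follows from \(C^L\le1+L\). ∎

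**Proof of Theorem 1(iii).** We have \(C^L=\min(C_A^L,C_B^L)\), where an empty part has envelope \(1+L\). The \(L\)-Lipschitz maps from \([0,1]\) to \([0,1+L]\) can be covered by \(2^{O(1/\varepsilon)}\) sets of diameter \(\varepsilon/2\) (Kolmogorov and Tikhomirov, 1959).

A message names one of these sets and an interval from a grid of mesh \(\varepsilon/2\). Part \(A\) passes if the set contains \(C_A^L\) and the interval contains the candidate's expected cost on products below the cut. Part \(B\) passes if the candidate is optimal for \((A',B)\) for some \(A'\) that passes. Necessity is immediate. By Lemma B.2, replacing \(A'\) by \(A\) changes the regret by at most \(\varepsilon\), which gives Sufficiency. ∎

**The Regular Case.** By Lemma B.2, we may assume that the products are \(0=q_0<\dots<q_n=1\), with costs \(C_i\in[0,1+L]\). Write \(\Delta q_i\) and \(\Delta C_i\) for the increments. Let \(z_i\) be the mass of types who receive less than \(q_i\), so that \(0\le z_1\le\dots\le z_n\le1\). Put \(P=F^{-1}\) and \(\theta_i=P(z_i)\). The agent's utility is
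\[
U(\theta)=U(0)+\sum_i\Delta q_i(\theta-\theta_i)^+.
\]

Let \(\hat T(r)=\max_\theta\{\theta r-\hat U(\theta)\}\), so that \(\hat U(\theta)=\max_{r\in[0,1]}\{\theta r-\hat T(r)\}\). Let \(d_i(r)\) be the length of \([q_{i-1},q_i]\cap[0,r]\). Comparing term by term gives
\[
\theta r-\sum_i\Delta q_i(\theta-\theta_i)^+\le\sum_i\theta_id_i(r),
\]
with equality at \(\theta=\theta_j\) if \(r\in[q_{j-1},q_j]\). The least feasible \(U(0)\) is therefore \(\max_r\{\sum_i\theta_id_i(r)-\hat T(r)\}\). Hence
\[
\Pi(z)=\min_{r\in[0,1]}\Big\{\hat T(r)-C_0+\sum_i\big[(\Delta q_i-d_i(r))(1-z_i)P(z_i)-d_i(r)z_iP(z_i)-\Delta C_i(1-z_i)\big]\Big\}. \tag{B5}
\]
The derivatives of \((1-z)P(z)\) and \(-zP(z)\) are \(-\psi(P(z))\) and \(-\chi(P(z))\). Under regularity, (B5) is therefore a minimum of concave functions of \(z\).

**Proof of Theorem 2(i).** Extend these two concave functions by their tangents outside \([0,1]\). Then (B5) is concave on \(\mathbb R^n\), with Lipschitz constant \(O(n)\). It can be evaluated to any number of bits in polynomial time, since \(P\) is computed by bisection and the minimand is piecewise quadratic in \(r\). The ellipsoid method approximates the maximum of such a function over a rational simplex to within \(2^{-k}\) in polynomial time (Grötschel, Lovász and Schrijver, 1988, Section 4.3). ∎

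**Proof of Theorem 1(i).** Add the cut as a product \(q_k\) of cost \(1+L\). Let \(z^-=(z_1,\dots,z_k)\) and \(z^+=(z_{k+1},\dots,z_n)\) range independently over ordered vectors with entries in \([0,1]\). Let \(\Pi_1\) and \(\Pi_2\) be the minima in (B5) over \(r\le q_k\) and over \(r\ge q_k\). Each is the sum of a continuous concave function of \(z^-\) determined by \(A\) and one of \(z^+\) determined by \(B\).

Within either block,
\[
\sum_i\Delta C_i(1-z_i)=\int_0^1\sum_{i:z_i<t}\Delta C_i\,dt,
\]
and the inner sum telescopes. Hence all four functions are bounded uniformly over product lines. For the same reason, capping the entries of \(z^-\) at \(z_{k+1}\) changes \(\Pi_1\) and \(\Pi_2\) by at most \(K(z_k-z_{k+1})^+\), where \(K=\max|\psi|+\max|\chi|+1+L\). It follows that
\[
V=\max_{z^-,z^+}\ \min_{\lambda\in[0,1],\,\nu\in[0,K]}\big\{\lambda\Pi_1+(1-\lambda)\Pi_2+\nu(z_{k+1}-z_k)\big\}.
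\]
The minimax theorem allows us to exchange the maximum and the minimum, and the maximum then separates. The candidate's profit also separates. So the regret equals
\[
\min_{\lambda,\nu}\{R_A(\lambda,\nu)+R_B(\lambda,\nu)\},
\]
where \(R_A\) depends only on \(A\), \(R_B\) depends only on \(B\), and both are uniformly bounded and uniformly Lipschitz.

Use messages \((\lambda,\nu,v)\), with \(v\) in a bounded interval containing the range of every \(R_A\). The conditions are \(R_A(\lambda,\nu)\le v\) and \(R_B(\lambda,\nu)\le-v\). If the candidate is optimal, both hold at a minimizer, with \(v=R_A(\lambda,\nu)\). The Lipschitz bound gives stability with \(\alpha=1\). ∎

## Appendix C: Proofs for Applications

**Proof of Proposition 1.** Let \(u^*\) be the candidate's rent. For \((\mathcal P)\), use messages \(m\in[0,1]\).

- Part \(A\) passes at \(m\) if (3.1) holds below \(\frac12\) for a measure \(\mu_A\) of mass \(m\) on \(\{u^*=0\}\cap[0,\frac12]\).
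- Part \(B\) passes at \(m'\) if (3.1) holds above \(\frac12\) with \(\gamma(\theta)=m'+\mu_B((\frac12,\theta))\), for a measure \(\mu_B\) of mass \(1-m'\) on \(\{u^*=0\}\cap(\frac12,1]\).

Necessity follows from the theorem of Martimort and Stole. For stability, it suffices to consider competitors with \(\min u=0\), for which \(d=u-u^*\) satisfies \(|d|\le1\). By (3.1) and integration by parts, the gain from \(u\) is at most
\[
\int_0^1\big((\gamma-F)\dot d-fd\big)\,d\theta
=-\int u\,d\mu_A-\int u\,d\mu_B+(m-m')\,d(\tfrac12)\le|m-m'|.
\]

For the monotone problem, apply Lemma A.3 with \(E=0\) and \(\rho=1\). Let \(s(\theta,v)=v^2-\varphi(\theta+v)\) if \(\theta+v\) is a product that \((I,I')\)-compatibility permits at \(\theta\), and \(s=-\infty\) otherwise. This surplus depends only on \(I\) below \(\frac12\), and only on \(I'\) above it. A feasible monotone allocation \(y\), with its least rent, earns \(G(y)\). Lemmas A.3 and A.4 give the lower bound. ∎

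**Proof of Proposition 2.** Normalize a product line from either lower bound so that \(0=q_0<\dots<q_n\le1\). In both constructions \(\varphi\) is 1-Lipschitz. By (B1), the slopes \(|\Delta C_i|/\Delta q_i\) are then bounded by a constant \(K_1\) that depends only on \(F\). Take \(S\ge1+K_1+1/\min f\).

On \([0,q_n]\), let the cost be zero at \(0\) and
\[
C_i-C_0+Sq_i-q_i^2/2\qquad\text{on }(q_{i-1},q_i].
\]
This is a non-decreasing step function.

Given any contract, round each quantity \(q\) up to the nearest capacity level \(q^+\), keeping the lowest type's utility fixed. Monotonicity is preserved, costs are unchanged, and no type's utility falls. Profit changes by
\[
\int_0^1(q^+-q)\Big[\Big(S+\theta-\frac{q+q^+}2\Big)f-(1-F)\Big]d\theta\ge0.
\]
So it suffices to consider contracts that sell only capacity levels. For these contracts, surplus is \(\theta q_i-C_i+C_0\). The problem is therefore (2.1) up to a constant, and the candidate has the same regret. Both lower bounds carry over. ∎
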